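```latex
\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{MaSA: A Martingale-Stabilized Algorithm with a Dimension-Free $O(1/K)$ Rate for Distributed Convex Lipschitz Composite Optimization in UMD Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $\sum_i(f_i(x)+g_i(U_ix))$ by a network of agents over a compact convex set of radius $R$ in a given norm. All functions are convex, $\sum_if_i$ is $L$-smooth, and each $g_i$ is $1$-Lipschitz in a norm of its own. The standard $O(1/K)$ analyses need strongly convex prox-functions, which cost a power of the dimension on boxes, on $\ell_r$ balls with $r>2$, and on spectral-norm balls. We show that this cost can be avoided. Our Martingale-Stabilized Algorithm (MaSA) has error $O((MR+LR^2)/K)$ after $K$ iterations, where $M=\max_{\|x\|\le1}\sum_i\|U_ix\|$ and the constant depends only on the unconditional martingale difference (UMD) constants of the norms. The rate is therefore dimension-free for all $\ell_r$ and Schatten-$r$ norms with $1<r<\infty$, and loses only polylogarithmic factors for all symmetric and unitarily invariant norms. An iteration uses one gradient and two matrix-vector products per agent and one exact sum over the network. The subproblems are solved exactly and their cost is not counted. For $\ell_r$ norms, $1\le r\le\infty$, they are explicit convex programs with separable regularizers; for general norms we prove only that the steps exist. For deterministic methods that use only matrix-vector products, we show that the order $1/K$ is optimal on Euclidean balls and that some restriction on the norms is necessary.
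\end{abstract}

\section{Introduction}
Consider $m$ agents that cooperate to solve the convex Composite Optimization Problem (COP)
\begin{equation}\label{P}
J^*=\min_{x\in\cX}\;J(x):=\sum_{i=1}^m\big(f_i(x)+g_i(U_ix)\big).
\end{equation}
The set $\cX\subset\R^n$ is public. The smooth function $f_i$, the Lipschitz function $g_i$ and the matrix $U_i\in\R^{p_i\times n}$ belong to agent $i$. One physical agent may play the role of several indices $i$, so separable penalties can be split into their terms. Two examples show the range of geometries that we have in mind.

\begin{example}
The support vector machine and the generalized, fused and group LASSO have nonsmooth parts that are sums of scalar Lipschitz functions or of Euclidean norms of linear images of $x$. The OSCAR penalty adds two-dimensional $\ell_\infty$ norms. Here $\cX$ is a Euclidean ball that contains a solution.
\end{example}

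\begin{example}
In constrained norm approximation one minimizes $\sum_i\|U_ix-c_i\|$ over a box, an $\ell_r$ ball, or a spectral-norm ball of matrices. For $m=1$, a box and the $\ell_\infty$ norm, this is the box-simplex game that underlies approximate maximum flow \cite{Sherman}.
\end{example}

Primal-dual splitting methods for \eqref{P}, from \cite{Condat,Vu} to the accelerated schemes \cite{CLO,CSR}, measure the linear mappings by their Euclidean norms. Guo, Shi, Yang and Cao \cite{DISA} removed these norms from the admissible step-sizes by a local linear solve. Their ergodic rate, however, still contains the norm of a preconditioner that grows like $\max_i\|U_i\|^2$. This raises the question of whether Euclidean norms can also be removed from the \emph{number of iterations}. The natural replacement is the quantity that the objective itself sees. If $\cX$ has radius $R$ in a norm $\|\cdot\|_X$ and $g_i$ is $1$-Lipschitz in a norm $\|\cdot\|_{Y_i}$, this quantity is $MR$, where
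\begin{equation}\label{M}
M=\max_{\|x\|_X\le1}\sum_{i=1}^m\|U_ix\|_{Y_i}.
\end{equation}

The rate $O(MR/K)$ is known in special geometries. Smoothing \cite{Nesterov} and mirror-prox \cite{Nemirovski} attain it when both the primal and the dual ball carry a strongly convex function of bounded range. On the $\ell_r^n$ ball with $r>2$, every $1$-strongly convex function has range at least of order $n^{1-2/r}$. Moreover, smoothing followed by a black-box method runs into the lower bounds of \cite{GN}. Sherman \cite{Sherman} overcame this obstacle for box-simplex games by area convexity, and Jambulapati and Tian \cite{JT} treated box-spectraplex games. Both build their regularizers from absolute values of the data, so they need more than products with $U$ and $U\tr$. For some pairs of norms, such as $\ell_2$ and $\ell_1$, Grothendieck's theorem provides a good diagonal preconditioner \cite{Pisier}, and adaptive methods can compete with diagonal preconditioners \cite{ENV}. This route requires $U$ to factor well through a Hilbert space, which fails already for the identity of $\ell_4^n$. In the distributed setting, Scaman \emph{et al.} \cite{Scaman} obtain a $1/K$ rate in terms of the Euclidean Lipschitz constant of the sum, at the price of a factor $n^{1/4}$.

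We show that strong convexity can be replaced by a property that holds in all of these geometries, up to logarithms: the unconditionality of martingale differences (UMD). It is measured by a constant $\beta(\cdot)$, defined in Section~\ref{S2}. For convex data, $L$-smooth $\sum_if_i$ and exactly solved subproblems, our Martingale-Stabilized Algorithm (MaSA) reaches the error
\begin{equation}\label{rate}
O\Big(\beta(X)\max_i\beta(Y_i^*)\frac{MR}{K}+\beta(X)^2\frac{LR^2}{K}\Big)
\end{equation}
after $K$ iterations. The second term improves to $LR^2/K^2$ when $X$ is Euclidean. The number of agents does not appear, the mappings are used only through products, and each agent selects its own dual step-size. The constant $\beta$ is independent of the dimension for $\ell_r$ and Schatten-$r$ norms with $1<r<\infty$. It is polylogarithmic for every symmetric or unitarily invariant norm. To our knowledge, a dimension-free rate $O(MR/K)$ from products alone was not known even for $\min_{\|x\|_4\le1}\|Ux-c\|_4$.

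For general norms, \eqref{rate} bounds products and communication rather than running time, because the update maps come from a minimax argument. For all $\ell_r$ norms we give the maps in closed form, and every step is then a convex program. We also prove lower bounds for deterministic methods that use only products. They show that the order $1/K$ is optimal on Euclidean balls, and that for some $p$-dimensional norms $Y_i$ a factor $p^{1/4}$ is unavoidable once $K\ge\sqrt p$.

Several ingredients have earlier sources. Cancelling the prediction errors of one player against the stability of the other is the method of \cite{RS}. Our order of play and our weights follow \cite{WA}. Martingale type is known to govern mirror descent \cite{SST}. Foster, Rakhlin and Sridharan \cite{FRS} discovered that the UMD property gives regret bounds in terms of the empirical Rademacher average, and our Lemma~\ref{Ldual} is an optimistic, composite version of their result. Martingale inequalities are known to have pathwise counterparts \cite{BN}. The new step is a primal update whose regret contains the Rademacher average of \emph{its own increments with a negative sign}. Every linear mapping is bounded between Rademacher averages, so this term cancels the dual regrets with no strongly convex function on either side.

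Section~\ref{S2} develops MaSA and Section~\ref{S3} analyzes it. Section~\ref{S4} gives the explicit version, Section~\ref{S5} gives the lower bounds, and Section~\ref{S6} concludes. Proofs are in the appendices.

\emph{Notations:} For a finite-dimensional real normed space $E$, $B_E$ is its closed unit ball and $E^*$ is its dual. $S_r^N$ is the space of $N\times N$ matrices with the Schatten-$r$ norm. A norm on $\R^N$ is symmetric if it is invariant under permutations and sign changes. A unitarily invariant norm is a symmetric norm of the singular values. We write $g^*$ for the conjugate of $g$ and $\iota_\cX$ for the indicator of $\cX$. For $1\le r\le\infty$, let $1/r+1/r'=1$ and
\[
b(r,N)=\min\{\max(r,r'),\,2+\ln N\}.
\]
The $\epsilon_j$ are independent uniform signs, and $C$ denotes absolute constants.

\section{Martingale-Stabilized Algorithm}\label{S2}
\subsection{Problem Statement}
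The agents are the vertices of a connected undirected graph of diameter $\Delta$. They use a fixed breadth-first spanning tree. Summing one vector per agent at the root and broadcasting one vector back takes at most $2\Delta$ rounds, each with at most one vector of $\R^n$ per edge.

\begin{ass}\label{A1}
$X=(\R^n,\|\cdot\|_X)$ and $Y_i=(\R^{p_i},\|\cdot\|_{Y_i})$ are normed spaces. The set $\cX\subset RB_X$ is nonempty, compact and convex. Each $f_i$ is convex and differentiable, and $F=\sum_if_i$ satisfies
\[
F(x')\le F(x)+\ip{\nabla F(x)}{x'-x}+\tfrac L2\|x'-x\|_X^2
\]
on $\cX$. Each $g_i$ is convex and $1$-Lipschitz on $Y_i$. The number $M>0$ is at least the right-hand side of \eqref{M}.
\end{ass}

If $g_i=\|\cdot-c_i\|_{Y_i}$, then \eqref{M} is exactly the Lipschitz constant of $\sum_ig_i\circ U_i$ on $X$. For hinge losses it is at most twice that constant. Unlike \cite{DISA}, we do not allow $g_i$ to be an indicator function.

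For $d_1,\dots,d_k\in E$, the Rademacher average is
\[
\cR_E(d_1,\dots,d_k)=\Big(\E\Big\|\sum_j\epsilon_jd_j\Big\|_E^2\Big)^{1/2}.
\]

\begin{defn}
$\beta(E)$ is the supremum of
\[
\E\,\cR_E(\xi_1-\xi_0,\dots,\xi_k-\xi_{k-1})
\]
over all $k$ and all martingales $\xi_0,\dots,\xi_k$ with values in $B_E$.
\end{defn}

This is a variant of the one-sided UMD constants of Garling \cite{Garling}. Recall that the UMD constant of $E$ with exponent $r\in(1,\infty)$ is the least $u$ such that changing the signs of the differences of an $E$-valued martingale multiplies its $L_r$ norm by at most $u$. It equals the UMD constant of $E^*$ with exponent $r'$ \cite[Ch.~4]{HNVW}.

\begin{prop}\label{Pbeta}
The following statements hold.
\begin{enumerate}
\item $1\le\beta(E)\le\sqrt{\dim E}$, and $\beta(E)=1$ if $E$ is Euclidean.
\item $\beta(E)$ is at most $\sqrt2$ times any UMD constant of $E$.
\item $\beta(\ell_r^N)$ and $\beta(S_r^N)$ are at most $Cb(r,N)$ for $1\le r\le\infty$.
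\item $\beta(E)\le C\log^2(2N)$ for every symmetric norm on $\R^N$ and every unitarily invariant norm on $\R^{N\times N}$.
\item $\beta$ does not increase on passing to subspaces or quotients.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{AppA}.
\end{IEEEproof}

For the explicit version we also use the square function
\[
\cS_{\ell_r}(d_1,\dots,d_k)=\Big\|\Big(\sum_jd_j^2\Big)^{1/2}\Big\|_r,
\]
where powers act coordinatewise. From now on $\cN$ stands either for $\cR$ on all spaces or, when $X$ and all $Y_i$ are $\ell_r$ spaces (with possibly different exponents), for $\cS$ on all spaces.

\begin{lem}\label{Lgauge}
In both cases $\cN_E$ is a norm on finite sequences, is unchanged by inserting zero terms, and equals $\|d\|_E$ on a single term $d$. Moreover, for real $\alpha_j$,
\begin{align}
\cN_E\big((\alpha_jd_j)_j\big)&\le\max_j|\alpha_j|\;\cN_E\big((d_j)_j\big),\label{N1}\\
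\sum_j\ip{a_j}{d_j}&\le\cN_{E^*}\big((a_j)_j\big)\,\cN_E\big((d_j)_j\big),\label{N2}\\
\sum_i\cN_{Y_i}\big((U_id_j)_j\big)&\le2M\,\cN_X\big((d_j)_j\big).\label{N3}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AppB}.
\end{IEEEproof}

\subsection{Algorithm Development}
The error of an extrapolated primal-dual method is governed by a sum of the form $\sum_k\ip{y_{k+1}-y_k}{U(z_k-z_{k-1})}$. The classical analysis bounds each term separately. It then has to control $\sum_k\|z_k-z_{k-1}\|_X^2$, and this is where strong convexity enters. Inequalities \eqref{N2} and \eqref{N3} bound the whole sum at once. It is then enough to control $\cN$ of the increments, which is the purpose of the following object.

\begin{defn}
A \emph{stabilizer} for $E$, with horizon $K$ and constant $\gamma\ge1$, is a family of continuous maps $H_k:B_E^{k+1}\to E^*$, $0\le k\le K$, such that
\begin{equation}\label{stab}
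\cN_E(d_1,\dots,d_{K+1})+\sum_{k=0}^K\ip{H_k(v_0,\dots,v_k)}{d_{k+1}}\le\gamma
\end{equation}
for all $v_0,\dots,v_{K+1}\in B_E$, where $d_k=v_k-v_{k-1}$.
\end{defn}

In a Euclidean space, $H_k=v_k$ is a stabilizer with $\gamma=1$, because the sum in \eqref{stab} is then at most $(1-\cN_E^2)/2$. In general a stabilizer is a mirror map with memory.

\begin{lem}\label{Lexist}
For $\cN=\cR$, every $E$ has a stabilizer with constant $2\beta(E)$ for every horizon.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AppC}.
\end{IEEEproof}

\begin{lem}\label{Lrule}
Let $(H_k)$ be a stabilizer with horizon $K$ and constant $\gamma$, and let $\lambda\ge0$. Let $\phi_0,\dots,\phi_K$ be proper closed convex functions with a common domain contained in $B_E$. Then the inclusions
\begin{equation}\label{rule}
0\in\partial(\phi_0+\dots+\phi_k)(v_k)+\lambda H_k(v_0,\dots,v_k)
\end{equation}
can be solved successively for $v_0,v_1,\dots$. For any such solutions, any $k\le K$ and any $v$ in the domain,
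\begin{equation}\label{regret}
\sum_{j=0}^k\big(\phi_j(v_j)-\phi_j(v)\big)\le\lambda\big(\gamma-\cN_E(d_1,\dots,d_k)\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AppC}.
\end{IEEEproof}

Algorithm~\ref{Alg} applies \eqref{rule} to the primal variable and to each dual variable. It is written for $R=1$. The substitution $x\mapsto x/R$ reduces to this case and replaces $M$ and $L$ by $MR$ and $LR^2$. The algorithm uses a stabilizer $H$ for $X$ with constant $\gamma_X$, and stabilizers $H^i$ for $Y_i^*$ with constants at most $\gamma_Y$. It also uses a number $c_K$ such that
\begin{equation}\label{cK}
\sum_{j=1}^K\|d_j\|_X^2\le c_K\,\cN_X(d_1,\dots,d_K)^2
\end{equation}
for all $d_j$. By \eqref{N1}, $c_K=K$ is always admissible. If $X$ is Euclidean, one can take $c_K=1$.

\begin{algorithm}[!t]
\caption{MaSA (for $R=1$)}\label{Alg}
\begin{algorithmic}[1]
\Require Horizon $K$, weights $A_k=k(k+1)/2$, and $\lambda=40\gamma_YMK+8c_K\gamma_XL$.
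\State The root solves $0\in\partial\iota_\cX(z_0)+\lambda H_0(z_0)$ and broadcasts $z_0$. Set $\bar z_0=z_0$, $\lambda_i=0$ and $\sigma_i=1$.
\For{$k=1,\dots,K$}
\State $w_k=(A_{k-1}\bar z_{k-1}+kz_{k-1})/A_k$.
\State Agent $i$, with $\sigma=\sigma_i$, finds $y_{i,k}$ such that
\begin{align*}
&U_i\Big(kz_{k-1}+\sum_{j=\sigma}^{k-1}jz_j\Big)\in\Big(\sum_{j=\sigma}^kj\Big)\partial g_i^*(y_{i,k})\\
&\hspace{22mm}+\lambda_iH^i_{k-\sigma}(y_{i,\sigma},\dots,y_{i,k}).
\end{align*}
\State The tree sums $s_k=\sum_i(\nabla f_i(w_k)+U_i\tr y_{i,k})$.
\State The root finds and broadcasts $z_k$ such that
\[
0\in\sum_{j=1}^kjs_j+\partial\iota_\cX(z_k)+\lambda H_k(z_0,\dots,z_k).
\]
\State $\bar z_k=(A_{k-1}\bar z_{k-1}+kz_k)/A_k$.
\State Agent $i$ sets $a_{i,k}=kU_i(z_k-z_{k-1})$ and
\[
\rho_{i,k}=\cN_{Y_i}(a_{i,1},\dots,a_{i,k}).
\]
\State If $\rho_{i,k}>\lambda_i$, it sets $\lambda_i=2\rho_{i,k}$ and $\sigma_i=k+1$.
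\EndFor
\Ensure $\bar z_K$.
\end{algorithmic}
\end{algorithm}

\begin{rmk}
In each iteration, agent $i$ computes one gradient and the two products $U_iz_k$ and $U_i\tr y_{i,k}$. It solves no linear system in $U_i$, and it sets $\lambda_i$ from its own observations. If all norms are Euclidean, Step 6 is a projection and Step 4 is a proximal step on $g_i^*$, or a subgradient evaluation of $g_i$ while $\lambda_i=0$.
\end{rmk}

\subsection{Connections to Existing Algorithms}
Table~\ref{T1} compares the bounds proved below with those obtained by smoothing $g$ \cite{Nesterov} and then running either an accelerated method with a strongly convex prox-function or an optimal dimension-free method \cite{GN}. In the third row, area convexity \cite{Sherman} also gives $\kappa$, using the absolute values of the entries of $U$.

\begin{table}[!t]
\renewcommand\arraystretch{1.35}
\centering
\caption{Iterations for accuracy $\varepsilon$, up to logarithms and constants depending on $r$ ($m=1$, $F=0$, $\kappa=MR/\varepsilon$)}\label{T1}
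\begin{tabular}{ccc}
\hline
$X$ and $Y_1$ & Smoothing & MaSA\\
\hline
$\ell_2$ & $\kappa$ & $\kappa$\\
$\ell_r$, $2<r<\infty$ & $\min\{n^{1/2-1/r}\kappa,\ \kappa^{2r/(r+2)}\}$ & $\kappa$\\
$\ell_\infty$ & $\min\{\sqrt n\,\kappa,\ \kappa^2\}$ & $\kappa$\\
$S_\infty^N$ & $\min\{\sqrt N\kappa,\ \kappa^2\}$ & $\kappa$ (steps not explicit)\\
\hline
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{S3}
We first bound the error of each agent by a quantity that the agent observes.

\begin{lem}\label{Ldual}
Under Assumption~\ref{A1}, for every $i$ and $k\le K$,
\begin{align*}
A_kg_i(U_i\bar z_k)\le{}&\sum_{j=1}^kj\big(\ip{y_{i,j}}{U_iz_j}-g_i^*(y_{i,j})\big)\\
&+10\gamma_Y\rho_{i,k}.
\end{align*}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AppD}.
\end{IEEEproof}

By \eqref{N3}, the sum of these errors over the agents is bounded by a multiple of $\cN_X$ of the primal increments. The negative term in \eqref{regret} absorbs it, which gives the main result.

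\begin{thm}\label{Tmain}
Under Assumption~\ref{A1}, the output of MaSA satisfies
\begin{equation}\label{main}
J(\bar z_K)-J^*\le\frac{80\gamma_X\gamma_YMR}{K}+\frac{16c_K\gamma_X^2LR^2}{K^2}.
\end{equation}
For arbitrary norms and $\cN=\cR$, one can take $\gamma_X=2\beta(X)$, $\gamma_Y=2\max_i\beta(Y_i^*)$ and $c_K=K$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{AppE}.
\end{IEEEproof}

The next statements follow by inserting Proposition~\ref{Pbeta} and the Euclidean stabilizer into \eqref{main}. Each class of norms below is closed under duality.

\begin{cor}\label{Cor}
Under Assumption~\ref{A1}, and for any number of agents, MaSA with suitable stabilizers has the following errors.
\begin{enumerate}
\item If all norms are Euclidean, the error is at most $80MR/K+16LR^2/K^2$.
\item If all norms are $\ell_r$ or Schatten-$r$ norms whose exponents satisfy $\max(r,r')\le\bar r$, the error is at most $C\bar r^2(MR+LR^2)/K$.
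\item If every space is a subspace or a quotient of a symmetric space on $\R^N$ or of a unitarily invariant space on $\R^{N\times N}$, the error is at most $C\log^4(2N)(MR+LR^2)/K$.
\end{enumerate}
\end{cor}

The last case includes every norm whose unit ball is a polytope with at most $2N$ facets or at most $2N$ vertices.

\begin{rmk}
The constant $M$ need not be known. The proof uses it only through
\begin{equation}\label{test}
\sum_i\rho_{i,k}\le2MK\,\cN_X(z_1-z_0,\dots,z_k-z_{k-1}),
\end{equation}
which the root can test with one more scalar per message. Given $\varepsilon$, try in increasing order the powers of two $K$ for which the second term of \eqref{main} is at most $\varepsilon/2$. For each, guess the value of $M$ that makes the first term equal to $\varepsilon/2$. A run that passes all tests is $\varepsilon$-accurate, and a run passes as soon as the guess reaches the true value. All runs together take at most twice as many iterations as the last one.
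\end{rmk}

\section{MaSA with Explicit Stabilizers}\label{S4}
\subsection{Algorithm Development}
Lemma~\ref{Lexist} gives no formula, and \eqref{rule} is in general only a fixed-point problem. Both difficulties disappear for $\ell_r$ norms. For $x\in\R$ and $V\ge0$, set $h_r(0,V)=0$ and, for $x\ne0$,
\begin{align*}
h_r(x,V)&=\frac{2r}{r-1}|x|^{r-2}x-rx(V+x^2)^{\frac r2-1},&&1<r\le2,\\
h_r(x,V)&=\frac32\,x\Big(\frac{V+2rx^2}{4r^2}\Big)^{\frac r2-1},&&r>2.
\end{align*}
Apply this function coordinatewise to define
\begin{equation}\label{Hexp}
H_k(v_0,\dots,v_k)=h_r\Big(v_k,\sum_{j=1}^k(v_j-v_{j-1})^2\Big).
\end{equation}
Thus the memory of the mirror map consists of one running sum of squares per coordinate.

\begin{lem}\label{Lexp}
For $1<r<\infty$ and $\cN=\cS$, \eqref{Hexp} is a stabilizer for $\ell_r^N$ with constant $2\max(r,r')$, for every $N$ and every horizon. As a function of $v_k$, it is the gradient of a separable convex function.
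\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AppF}.
\end{IEEEproof}

Step 6 now minimizes a separable convex function over $\cX$, and Step 4 minimizes a multiple of $g_i^*$ plus a separable convex function. On a box, for example, Step 6 splits into $n$ scalar problems.

\subsection{Convergence Analysis}
Exponents near $1$ or $\infty$ are handled by moving them slightly toward $2$.

\begin{thm}\label{Texp}
Let Assumption~\ref{A1} hold with $X=\ell_r^n$ and $Y_i=\ell_{q_i}^{p_i}$, where $1\le r,q_i\le\infty$. Put $b_X=b(r,n)$ and $b_Y=\max_ib(q_i,p_i)$. Then MaSA with stabilizers of the form \eqref{Hexp}, for the exponents specified in Appendix~\ref{AppF}, satisfies
\[
J(\bar z_K)-J^*\le C\Big(\frac{b_Xb_YMR}{K}+\frac{b_X^2LR^2}{K^{\min\{2,\,1+2/r\}}}\Big).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{AppF}.
\end{IEEEproof}

For all penalties of Example~1, $b_X$ and $b_Y$ are absolute constants. Accuracy $\varepsilon$ then takes $O(\Delta(1+\sqrt{LR^2/\varepsilon}+MR/\varepsilon))$ communication rounds. For $r\ge2$, the exponent $1+2/r$ of the smooth term agrees with the high-dimensional lower bound of \cite{GN}.

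\section{Lower Bounds}\label{S5}
A \emph{product method} is a deterministic procedure that knows $\cX$, $F$, the $g_i$ and $M$, and learns about the mappings only through calls. A call submits $(x,y_1,\dots,y_m)$ and returns $(U_1x,\dots,U_mx)$ and $\sum_iU_i\tr y_i$. Computation between calls is unrestricted, and the output must lie in $\cX$. MaSA with horizon $K$ is a product method with $2K$ calls. Methods that factorize the $U_i$, such as that of \cite{DISA}, are outside this model.

\begin{thm}\label{Tlow}
Let $(Y,D)$ be one of the following:
\begin{enumerate}
\item any nonzero finite-dimensional normed space, with $D=1$;
\item $\ell_\infty^p$ for $p\ge2$, with $D=\lfloor\log_2p\rfloor$;
\item the $p$-dimensional space constructed in Appendix~\ref{AppG} for $p\ge729$, with $D=\lfloor\sqrt p/27\rfloor$.
\end{enumerate}
Let $K\ge1$, $M,R>0$ and $n=4K+1$. Take $X=\ell_2^n$, $\cX=RB_X$, $Y_i=Y$ and $g_i=\|\cdot\|_Y$. If $m$ is large enough in terms of $Y$ and $K$, then for every product method with $K$ calls there are mappings $U_i$ and a linear $F$ that satisfy Assumption~\ref{A1} and for which the output $\hat x$ has
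\[
J(\hat x)-J^*\ge\frac{MR}{60}\cdot\frac{\sqrt{\min\{D,K\}}}{K}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{AppG}.
\end{IEEEproof}

The first case extends the known Euclidean lower bound (see \cite{OX}) to an arbitrary penalty norm, and shows that the term $MR/K$ in Corollary~\ref{Cor}(1) is optimal. The second shows that for $\ell_\infty$ penalties a factor $\sqrt{\log p}$ is necessary. Without a bound on $p$, nothing better than the subgradient rate $1/\sqrt K$ is possible. The third shows that the polylogarithmic bound of Corollary~\ref{Cor}(3) does not extend to all norms.

\section{Conclusion}\label{S6}
For Lipschitz composite terms on a bounded set, the Euclidean norms of the linear mappings can be removed from the iteration complexity of \eqref{P}. The rate $MR/K$ holds whenever the norms have bounded UMD constants, whether or not a good strongly convex prox-function exists. Three questions remain open. We have shown that bounded $\beta$ is sufficient and that some condition is necessary, but we have not characterized the norms that allow this rate. The powers of the logarithms in our upper and lower bounds do not match. Finally, we do not have efficiently computable stabilizers for general Schatten norms.

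\appendices

\section{Proof of Proposition \ref{Pbeta}}\label{AppA}
We use the Kahane--Khintchine inequality in the form \cite{LO}
\begin{equation}\label{KK}
\cR_E(d_1,\dots,d_k)\le\sqrt2\;\E\Big\|\sum_j\epsilon_jd_j\Big\|_E.
\end{equation}
Directly from the definition, $\beta$ is unchanged by scaling the norm. Also, $\|\cdot\|_{E'}\le\|\cdot\|_E\le\theta\|\cdot\|_{E'}$ implies $\beta(E)\le\theta\beta(E')$.

1) One step from $0$ to $\pm v$ with $\|v\|_E=1$ gives $\beta\ge1$. In a Euclidean space, martingale differences are orthogonal, so $\E\,\cR^2\le\E\|\xi_k\|^2\le1$. John's theorem gives the general upper bound.

2) Including $\xi_0$ as an additional difference does not decrease $\cR$. Apply \eqref{KK}, and then apply the UMD inequality for each fixed choice of signs.

3) For $1<r<\infty$, the UMD constant with exponent $r$ is at most $\max(r,r')-1$ for $\ell_r^N$, by \cite{Burkholder} applied to each coordinate. It is at most $C\max(r,r')$ for $S_r^N$ \cite{Rand}. For any $r\in[1,\infty]$, choose $\tilde r$ between $r$ and $2$ with $\max(\tilde r,\tilde r')=b(r,N)$. Then $|1/r-1/\tilde r|\le1/(2+\ln N)$. Hence the norms with exponents $r$ and $\tilde r$ are equivalent, after scaling, within the factor $N^{|1/r-1/\tilde r|}\le e$.

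4) Let $\|u\|_{(s)}$ be the sum of the $s$ largest absolute coordinates, or singular values, of $u$. If $\|u\|_{(s)}\le1$, truncation at the $s$-th largest value gives $u=u'+u''$ with $\|u'\|_1\le1$ and $s\|u''\|_\infty\le1$. Also, $\|\cdot\|_{(s)}\le\min\{\|\cdot\|_1,s\|\cdot\|_\infty\}$. Split the final value of a martingale in this way and take conditional expectations. By 3), the norm $\|\cdot\|_{(s)}$ has $\beta\le C\log(2N)$.

For $0\le l\le\log_2N$, let $\omega_l$ be the symmetric norm of a vector with $2^l$ ones and zeros elsewhere. Put $\|u\|_{[l]}=\omega_l2^{-l}\|u\|_{(2^l)}$. Then
\[
\max_l\|u\|_{[l]}\le\|u\|_E\le\sum_l\|u\|_{[l]}.
\]
For the first inequality, keep the $2^l$ largest values and average them. For the second, note that the values of ranks $2^l,\dots,2^{l+1}-1$ are each at most $2^{-l}\|u\|_{(2^l)}$. A martingale in $B_E$ therefore lies in the unit ball of every $\|\cdot\|_{[l]}$, and $\cR_E\le\sum_l\cR_{[l]}$. Summing over $l$ proves the claim.

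5) The case of subspaces is immediate. For a quotient, lift the final value of the martingale measurably to $B_E$ and take conditional expectations. This gives a martingale in $B_E$ that the quotient map sends to the original one.\hfill\IEEEQED

\section{Proof of Lemma \ref{Lgauge}}\label{AppB}
The first assertions are immediate. The left side of \eqref{N1} is convex in $(\alpha_j)$ and invariant under sign changes. Its maximum over a cube is attained at a vertex, which proves \eqref{N1}.

For $\cR$, \eqref{N2} follows from the Cauchy--Schwarz inequality and
\[
\sum_j\ip{a_j}{d_j}=\E\Big\langle\sum_j\epsilon_ja_j,\sum_j\epsilon_jd_j\Big\rangle.
\]
For $\cS$, apply the Cauchy--Schwarz inequality in each coordinate and then H\"older's inequality.

For $\cR$, \eqref{KK} bounds the left side of \eqref{N3} by
\[
\sqrt2\;\E\sum_i\Big\|U_i\sum_j\epsilon_jd_j\Big\|_{Y_i}\le\sqrt2M\,\cR_X\big((d_j)_j\big).
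\]
For $\cS$ we use Krivine's form of Grothendieck's theorem \cite[Thm.~1.f.14]{LT}. It states that every bounded linear operator $T$ between real Banach lattices satisfies
\[
\Big\|\Big(\sum_j|Td_j|^2\Big)^{1/2}\Big\|\le K_G\|T\|\,\Big\|\Big(\sum_j|d_j|^2\Big)^{1/2}\Big\|,
\]
where $K_G<2$. Apply it to $Tx=(U_ix)_i$, with the lattice norm $\sum_i\|u_i\|_{Y_i}$ on the target space.\hfill\IEEEQED

\section{Proofs of Lemmas \ref{Lexist} and \ref{Lrule}}\label{AppC}
\begin{IEEEproof}[Proof of Lemma \ref{Lexist}]
Let $\Omega=B_E^{K+2}$. For a family $H$ of continuous maps, let $G_H\in C(\Omega)$ be the sum in \eqref{stab}. These functions form a linear space. The probability measures $\mu$ on $\Omega$ form a weak-$*$ compact convex set, and $\int(\cR_E+G_H)\,d\mu$ is continuous and affine in each of $\mu$ and $G_H$. By Sion's minimax theorem,
\[
\inf_H\max_\Omega(\cR_E+G_H)=\max_\mu\inf_H\int(\cR_E+G_H)\,d\mu.
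\]
The inner infimum is $-\infty$ unless $\int\ip{H_k}{d_{k+1}}d\mu=0$ for all $k$ and all continuous $H_k$. In that case $v_0,\dots,v_{K+1}$ is a martingale under $\mu$, and the infimum is $\int\cR_E\,d\mu\le\beta(E)$. Hence some $H$ has $\max_\Omega(\cR_E+G_H)\le2\beta(E)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{Lrule}]
Put $\Phi_k=\phi_0+\dots+\phi_k$, and identify $E$ and $E^*$ with a coordinate space. The map
\[
v\mapsto\mathrm{prox}_{\Phi_k}\big(v-\lambda H_k(v_0,\dots,v_{k-1},v)\big)
\]
is a continuous self-map of $B_E$. It has a fixed point by Brouwer's theorem, and its fixed points are the solutions of \eqref{rule}.

Fix $k$ and $v$, and redefine $v_{k+1}=\dots=v_{K+1}=v$. Summation by parts and \eqref{rule} give
\begin{align*}
\sum_{j=0}^k\big(\phi_j(v_j)-\phi_j(v)\big)&=\sum_{j=0}^k\big(\Phi_j(v_j)-\Phi_j(v_{j+1})\big)\\
&\le\lambda\sum_{j=0}^k\ip{H_j(v_0,\dots,v_j)}{d_{j+1}}.
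\end{align*}
By \eqref{stab}, the right side is at most $\lambda(\gamma-\cN_E(d_1,\dots,d_{k+1}))$. Dropping $d_{k+1}$ by \eqref{N1} proves \eqref{regret}.
\end{IEEEproof}

\section{Proof of Lemma \ref{Ldual}}\label{AppD}
We omit the index $i$. Since $g$ is $1$-Lipschitz, $\mathrm{dom}\,g^*\subset B_{Y^*}$. Put $\ell_j(y)=j(g^*(y)-\ip{y}{Uz_j})$. Then
\[
A_kg(U\bar z_k)=\sup_{y\in\mathrm{dom}\,g^*}\Big(-\sum_{j=1}^k\ell_j(y)\Big).
\]
It is therefore enough to show that $\sum_{j\le k}(\ell_j(y_j)-\ell_j(y))\le10\gamma_Y\rho_k$ for every $y\in\mathrm{dom}\,g^*$.

The resets in Step 9 divide $\{1,\dots,k\}$ into epochs with last indices $t_1<\dots<t_q=k$. Put $t_0=0$ and $\rho_0=0$. Consider the epoch from $\sigma=t_{l-1}+1$ to $t=t_l$. In it the agent uses the parameter $\mu=2\rho_{t_{l-1}}$. Step 4 is the rule \eqref{rule}, reindexed to start at $\sigma$, for the functions
\[
\phi_j(y)=\ell_j(y)+\ip{y}{a_j}-\mathbf 1_{j>\sigma}\ip{y}{a_{j-1}}.
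\]
Let $\nu=\cN_{Y^*}(y_{\sigma+1}-y_\sigma,\dots,y_t-y_{t-1})$. Then
\begin{align*}
&\sum_{j=\sigma}^t\big(\ell_j(y_j)-\ell_j(y)\big)=\sum_{j=\sigma}^t\big(\phi_j(y_j)-\phi_j(y)\big)\\
&\hspace{18mm}+\sum_{j=\sigma}^{t-1}\ip{y_{j+1}-y_j}{a_j}+\ip{y-y_t}{a_t}\\
&\le\mu(\gamma_Y-\nu)+\nu\rho_{t-1}+2\rho_t,
\end{align*}
by \eqref{regret}, \eqref{N2} and \eqref{N1}. We have $\rho_{t-1}\le\mu$. For $t>\sigma$ this holds because no reset occurred at $t-1$, and for $t=\sigma$ it holds by the choice of $\mu$. Thus the epoch contributes at most $2\gamma_Y\rho_{t_{l-1}}+2\rho_{t_l}$.

The sequence $\rho_j$ is nondecreasing, and $\rho_{t_l}>2\rho_{t_{l-1}}$ for $1\le l<q$. Hence $\sum_{l<q}\rho_{t_l}\le2\rho_k$. The total over all epochs is at most $(4\gamma_Y+6)\rho_k\le10\gamma_Y\rho_k$.\hfill\IEEEQED

\section{Proof of Theorem \ref{Tmain}}\label{AppE}
Assume $R=1$, and let $x^*$ solve \eqref{P}. Put $d_j=z_j-z_{j-1}$ and $\nu_k=\cN_X(d_1,\dots,d_k)$, with $\nu_0=0$.

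We have $\bar z_j-w_j=jd_j/A_j$ and $j^2\le2A_j$. Smoothness at $w_j$, followed by convexity at $\bar z_{j-1}$ and at $x^*$, gives
\begin{align*}
A_jF(\bar z_j)\le{}&A_{j-1}\big(F(w_j)+\ip{\nabla F(w_j)}{\bar z_{j-1}-w_j}\big)\\
&+j\big(F(w_j)+\ip{\nabla F(w_j)}{z_j-w_j}\big)+L\|d_j\|_X^2\\
\le{}&A_{j-1}F(\bar z_{j-1})+jF(x^*)\\
&+j\ip{\nabla F(w_j)}{z_j-x^*}+L\|d_j\|_X^2.
\end{align*}
By the Fenchel--Young inequality,
\[
\ip{y_{i,j}}{U_iz_j}-g_i^*(y_{i,j})\le g_i(U_ix^*)+\ip{U_i\tr y_{i,j}}{z_j-x^*}.
\]
Sum the first inequality over $j\le k$ and add Lemma~\ref{Ldual} for all $i$. With \eqref{cK}, this yields
\begin{align*}
A_k\big(J(\bar z_k)-J^*\big)\le{}&\sum_{j=1}^kj\ip{s_j}{z_j-x^*}\\
&+10\gamma_Y\sum_i\rho_{i,k}+c_KL\nu_k^2.
\end{align*}
Steps 1 and 6 are the rule \eqref{rule} for $\phi_0=\iota_\cX$ and $\phi_j=j\ip{s_j}{\cdot}+\iota_\cX$. So the first sum is at most $\lambda(\gamma_X-\nu_k)$. By \eqref{N1} and \eqref{N3}, $\sum_i\rho_{i,k}\le2MK\nu_k$, which is \eqref{test}. Consequently, for every $k\le K$,
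\begin{equation}\label{key}
\begin{aligned}
0&\le A_k\big(J(\bar z_k)-J^*\big)\\
&\le\lambda(\gamma_X-\nu_k)+20\gamma_YMK\nu_k+c_KL\nu_k^2.
\end{aligned}
\end{equation}

We now show by induction that $\nu_k\le2\gamma_X$. If $\nu_{k-1}\le2\gamma_X$, then $\nu_k\le\nu_{k-1}+\|d_k\|_X\le4\gamma_X$. By the choice of $\lambda$, the last two terms of \eqref{key} then sum to at most $\lambda\nu_k/2$, and so
\[
0\le A_k\big(J(\bar z_k)-J^*\big)\le\lambda(\gamma_X-\nu_k/2).
\]
This gives $\nu_k\le2\gamma_X$. At $k=K$ it also gives $J(\bar z_K)-J^*\le2\lambda\gamma_X/K^2$, which is \eqref{main}. The last sentence of the theorem follows from Lemma~\ref{Lexist}.\hfill\IEEEQED

\section{Proofs of Lemma \ref{Lexp} and Theorem \ref{Texp}}\label{AppF}
\begin{IEEEproof}[Proof of Lemma \ref{Lexp}]
We follow Burkholder's method of special functions. Suppose that $\Psi(x,0)\ge0$, and that for all $x$ and $V\ge0$ the function $\theta(t)=\Psi(x+t,V+t^2)$ is convex and differentiable, with $\theta'(0)=\psi(x,V)$. Then
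\[
\psi(x,V)\,t\le\Psi(x+t,V+t^2)-\Psi(x,V).
\]
Telescope this inequality in each coordinate $l$, with $V_k=\sum_{j\le k}d_j^2$, to obtain
\begin{equation}\label{tele}
\sum_{k=0}^K\ip{\psi(v_k,V_k)}{d_{k+1}}\le\sum_l\Psi(v_{K+1,l},V_{K+1,l}).
\end{equation}
Below, $u=x+t$ and $S=\cS_{\ell_r}(d_1,\dots,d_{K+1})$. In both cases $\theta$ is a linear combination of $r$-th powers of Euclidean norms of affine functions of $t$. It is therefore $C^1$, and it is $C^2$ outside a finite set, so it suffices to check $\theta''\ge0$ there.

\emph{Case $1<r\le2$.} Take $\Psi=\frac2{r-1}|x|^r-(V+x^2)^{r/2}$, so that $\psi=h_r$. With $Q=V+t^2+u^2$, we have
\[
(Q^{r/2})''\le2rQ^{r/2-1}\le2r|u|^{r-2}=\Big(\frac{2|u|^r}{r-1}\Big)''.
\]
Hence $\theta$ is convex. The right side of \eqref{tele} is at most
\[
\frac2{r-1}-S^r\le\frac2{r-1}+1-S\le2r'-S,
\]
which is \eqref{stab}. Furthermore,
\[
(uQ^{r/2-1})'=Q^{r/2-2}\big(Q-(2-r)u(t+u)\big)\le\tfrac32|u|^{r-2}.
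\]
So the continuous function $t\mapsto h_r(x+t,V+t^2)$ has derivative at least $\frac r2|u|^{r-2}$ for $u\ne0$, and it is increasing.

\emph{Case $r>2$.} Let $a=2r$ and take $\Psi=(V+ax^2)^{r/2}-2V^{r/2}$, so that $\psi=\frac23ra^{r-1}h_r$. With $P=V+t^2$ and $Q=P+au^2$, we have
\begin{align*}
(Q^{r/2})''&\ge r(1+a)P^{r/2-1},\\
(P^{r/2})''&\le r(r-1)P^{r/2-1}.
\end{align*}
Hence $\theta$ is convex. Convexity of $s\mapsto s^{r/2}$ with weights $1-1/a$ and $1/a$, together with $(1-1/a)^{r/2}\ge3/4$, gives
\[
(V+ax^2)^{r/2}\le\tfrac43V^{r/2}+a^{r-1}|x|^r.
\]
Since $S^r\ge a^r+ra^{r-1}(S-a)$, the right side of \eqref{tele} is at most
\[
a^{r-1}-\tfrac23S^r\le\tfrac23ra^{r-1}(a-S).
\]
Dividing by $\frac23ra^{r-1}$ gives \eqref{stab} with $\gamma=2r$. Furthermore,
\[
(uQ^{r/2-1})'\ge Q^{r/2-2}\big(t^2+(r-2)tu+a(r-1)u^2\big)\ge0,
\]
because $(r-2)^2\le4a(r-1)$.

In both cases $h_r$ is continuous. Each coordinate of $H_k$ depends on $v_k$ only through the same coordinate, and is nondecreasing in it. This proves the last assertion.
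\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Texp}]
Replace each exponent by the exponent $\tilde r$ or $\tilde q_i$ defined in part 3) of Appendix~\ref{AppA}. After scaling, the new norms satisfy
\begin{align*}
\|\cdot\|_{X'}&\le\|\cdot\|_X\le e\|\cdot\|_{X'},\\
\|\cdot\|_{Y_i}&\le\|\cdot\|_{Y_i'}\le e\|\cdot\|_{Y_i}.
\end{align*}
The scalings can be absorbed into the variables. Assumption~\ref{A1} holds for the new norms with the constants $R$, $e^2M$ and $e^2L$. Lemma~\ref{Lexp} gives $\gamma_X=2b_X$ and $\gamma_Y=2b_Y$.

For $\tilde r\le2$, Minkowski's inequality gives \eqref{cK} with $c_K=1$. For $\tilde r>2$, we have $\sum_j\|d_j\|_{\tilde r}^{\tilde r}\le\cS^{\tilde r}$. H\"older's inequality then gives $c_K=K^{1-2/\tilde r}\le K^{1-2/r}$. Insert these values into \eqref{main}.
\end{IEEEproof}

\section{Proof of Theorem \ref{Tlow}}\label{AppG}
The proof combines the classical resisting oracle for chain instances (see \cite{OX}) with a martingale in $Y$.

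\emph{Step 1: the martingale.} We construct $\xi_1,\dots,\xi_D\in Y$ and $\eta\in B_{Y^*}$, depending on $\epsilon\in\{\pm1\}^D$, with three properties. First, $\xi_t$ is $\epsilon_t$ times a function of $\epsilon_{<t}=(\epsilon_1,\dots,\epsilon_{t-1})$. Second, $\ip{\eta}{\xi_t}=1$ for all $t$. Third, for all $k\le D$ and $x=(x_0,\dots,x_k)$,
\begin{equation}\label{chain}
\Big\|\sum_{t=1}^k(x_t-x_{t-1})\xi_t\Big\|_Y\le8\|x\|_2.
\end{equation}

In case 1), multiply a unit vector and a norming functional by $\epsilon_1$.

In case 2), index $2^D$ of the coordinates by $\pi\in\{\pm1\}^D$. Put $\xi_t(\pi)=\epsilon_t\pi_t\mathbf 1[\pi_{<t}=\epsilon_{<t}]$, and let $\eta$ be evaluation at $\pi=\epsilon$. If $\pi$ first differs from $\epsilon$ at an index $j\le k$, coordinate $\pi$ of the sum in \eqref{chain} equals $2x_{j-1}-x_j-x_0$. Otherwise it equals $x_k-x_0$. So \eqref{chain} holds with the constant $4$.

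In case 3), attach an independent vector $G_\omega\sim N(0,I_p/p)$ to each sign string $\omega$ of length less than $D$. The singular values of a matrix with $s\le p$ such columns lie within $(\sqrt s+\tau)/\sqrt p$ of $1$, with probability at least $1-2e^{-\tau^2/2}$ \cite{DS}. Take $s\le2D$ and $\tau=3\sqrt D$, and use a union bound over the $4^D$ pairs $(\epsilon,\pi)$. Since $\sqrt p\ge27D$, we can fix the vectors so that, for each pair, the Gram matrix of the vectors on the two paths is within $\delta=1/(2\sqrt D)$ of the identity in spectral norm.

Let $P_\pi$ have the columns $\pi_tG_{\pi_{<t}}$, $1\le t\le D$, and put
\[
\eta_\pi=P_\pi(P_\pi\tr P_\pi)^{-1}\mathbf 1=P_\pi(\mathbf 1+\zeta_\pi).
\]
Here $\|\zeta_\pi\|_2\le\delta\sqrt D/(1-\delta)\le1$. Define
\[
\|u\|_Y=\max\big\{\|u\|_2,\ \max_\pi|\ip{\eta_\pi}{u}|\big\}.
\]
Let $\xi_t$ be the columns of $P_\epsilon$ and let $\eta=\eta_\epsilon$. The first two properties hold. For the third, $P_\epsilon\tr P_\pi$ is within $\delta$ of the diagonal matrix $\Lambda$ with entries $\epsilon_t\pi_t\mathbf 1[\pi_{<t}=\epsilon_{<t}]$. Therefore
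\[
\|P_\epsilon\tr\eta_\pi-\Lambda\mathbf 1\|_2\le1+\delta(\sqrt D+1)\le2.
\]
Let $a_t=x_t-x_{t-1}$ for $t\le k$ and $a_t=0$ otherwise, so that $\|a\|_2\le2\|x\|_2$. By the computation in case 2),
\[
|\ip{\eta_\pi}{P_\epsilon a}|\le4\|x\|_2+2\|a\|_2\le8\|x\|_2.
\]
Also $\|P_\epsilon a\|_2\le2\|a\|_2$. This proves \eqref{chain}.

If $D>K$, we keep the first $K$ differences and fix the unused signs. So from now on $D\le K$.

\emph{Step 2: the instance.} Let $W=\lceil(K+1)/D\rceil$ and $N=WD$, so that $K+1\le N\le2K$. By scaling, we may assume $R=1$ and $M=12\sqrt W$. Form $W$ groups of $m_0=\lfloor m/W\rfloor$ agents, and give each of these agents an independent uniform sign vector $\epsilon^i$. For $t=(w-1)D+s$ with $1\le s\le D$, define $u_t^0\in Y^m$ as follows. Its block $i$ is $\xi_s(\epsilon^i)/m_0$ if $i$ is in group $w$, and is zero otherwise.

Fix a unit vector $e_0$ and let $F(x)=\ip{e_0}{x}$. Denote call $t$ by $(x^t,y^t)$. Treat the output as call $K+1$, with $x^{K+1}=\hat x$ and $y^{K+1}=0$, and pad with zero calls up to $N$. At call $t$, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $x^1,\dots,x^t$. This is possible because $n>2N$. Set $u_t=u_t^0-\Pi_tu_t^0$, where $\Pi_t$ is the Euclidean projection onto the span of $y^1,\dots,y^t$. The stacked mapping is
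\[
Ux=\sum_{t=1}^N\ip{e_t-e_{t-1}}{x}\,u_t .
\]
Terms with index greater than $t$ contribute neither to $Ux^t$ nor to $U\tr y^t$. So call $t$ can be answered, consistently with the final $U$, from the vectors chosen so far.

Condition on the signs used before step $t$. Then $\Pi_t$ is fixed and has rank at most $N$. The blocks of $u_t^0$ are independent and centered, and have Euclidean norms $O(1/m_0)$. Hence $\E\|\Pi_tu_t^0\|_2^2=O(m_0^{-2})$, where the constants depend only on $Y$ and $K$. Put $\|u\|_\Sigma=\sum_i\|u_i\|_Y$, which is at most $O(\sqrt{m_0})\|u\|_2$. Then
\[
\E\sum_t\|u_t-u_t^0\|_\Sigma=O(m_0^{-1/2}),
\]
uniformly over all methods. For large $m$ we can therefore fix the signs so that this sum is at most $1/(4\sqrt{N+1})$. Define $U^0$ like $U$, with $u_t^0$ in place of $u_t$. Then
\begin{equation}\label{pert}
\|Ux-U^0x\|_\Sigma\le\frac{\|x\|_2}{2\sqrt{N+1}}.
\end{equation}

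\emph{Step 3: the gap.} Apply \eqref{chain} in each group to the coordinates $\ip{e_t}{x}$. Each coordinate occurs in at most two groups, so $\|U^0x\|_\Sigma\le8\sqrt{2W}\|x\|_2$. With \eqref{pert}, this gives $\|Ux\|_\Sigma\le12\sqr W\|x\|_2$, and Assumption~\ref{A1} holds.

The unit vector $-\sum_{t=0}^Ne_t/\sqrt{N+1}$ lies in the kernel of $U$, so $J^*\le-1/\sqrt{N+1}$. On the other hand, testing block $i$ of $U^0\hat x$ against $\eta(\epsilon^i)$ gives
\[
\|U^0\hat x\|_\Sigma\ge\sum_{t=1}^N\ip{e_t-e_{t-1}}{\hat x}=-\ip{e_0}{\hat x},
\]
because $e_N\perp\hat x$. By \eqref{pert}, $J(\hat x)\ge-1/(2\sqrt{N+1})$. Therefore
\[
\frac{J(\hat x)-J^*}{MR}\ge\frac{\sqrt D}{24\sqrt{N(N+1)}}\ge\frac{\sqrt D}{60K}.
\]
This completes the proof.\hfill\IEEEQED

\end{document}
```

Typographical correction: in Appendix G, Step 3, `12\sqr W` should read `12\sqrt W`.
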